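\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tJ}{\tilde{J}}

\begin{document}

\title{A Short Convergence Proof for Deception Against
Data-Driven Linear-Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender who knows the dynamics of a system can mislead an adversary who has to learn them. Fotiadis, Kanellopoulos, Vamvoudakis, and Topcu compute such a deception against linear-quadratic attacks by block successive over-relaxation. Their main theorem says that the iteration stays feasible, never increases the cost, and drives the gradient to zero, and that it converges to a minimum if the regularization is large. We give a short, self-contained proof under the same hypotheses: the nominal Riccati equation has a stabilizing solution, the target attack is close to the nominal one, the step is small, and the initial gain costs no more than no deception. The proof needs no perturbation estimates for Riccati solutions and no Hessian. It also shows that, for large regularization, the limit is the unique global minimizer and the closeness hypothesis can be dropped.
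\end{abstract}

\section{Introduction}

An adversary who learns its policy from data depends on whoever generates those data. A defender can turn this dependence to its advantage: by changing the feedback applied to a plant while the adversary observes it, the defender changes the attack that is learned. Choosing this feedback well is a bilevel problem, with the adversary's optimal control problem at the lower level.

In this paper, we revisit the linear-quadratic version of this problem, studied by Fotiadis, Kanellopoulos, Vamvoudakis, and Topcu \cite{fkvt}. They reduce it to an algebraic Riccati equation (ARE) coupled with a Lyapunov equation (LE), and solve the pair by a relaxed fixed-point iteration. Their main result \cite[Theorem~2]{fkvt} guarantees that this iteration succeeds, provided that the target attack is close to the nominal one and the step is small. Its proof is long. It estimates differences of Riccati solutions and of Lyapunov solutions, passes to the limit along sequences of stabilizing solutions, and bounds a Hessian entry by entry.

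We show that three observations replace all of this work. First, if the Riccati solution is kept as a variable and is only required to be positive \emph{semi}definite, the sublevel set of the cost is closed by definition. A Lyapunov inequality then shows that it is bounded and that the relaxation added no points. Second, minimizing one scalar function along the step proves feasibility and descent together. Third, large regularization confines the iterates to a fixed ball, where the triangle inequality bounds the distance to the minimizer by the gradient.

\subsection*{Related work}

The closest work is \cite{fkvt}, and we know of no other proof of its theorem. The model, the algorithm, and the theorem are due to its authors. So are three ideas that we retain and reprove: the iteration is a scaled gradient method, the nominal Lyapunov matrix certifies stability on the sublevel set, and a large regularizer dominates the rest of the cost. Other ways of misleading a linear-quadratic learner or observer appear in \cite{ma,kim}, for different models.

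Our tools come from the optimization of feedback gains. Computing a gradient through an adjoint LE goes back at least to Levine and Athans \cite{levine}. Obtaining regularity of Riccati solutions from the implicit function theorem is also classical \cite{delchamps}; see \cite{pai} for a recent analyticity result in mixed $\mathcal H_2/\mathcal H_\infty$ control. Descent on a compact, possibly nonconvex, sublevel set is the usual route to convergence for static output feedback \cite{makila,fp}, and our descent step is a variant of that argument. In those problems, compactness holds because the cost blows up at the boundary of its domain. Here, as in mixed $\mathcal H_2/\mathcal H_\infty$ design \cite{zhb}, it need not blow up, so compactness requires its own proof.

Our contributions are the following.
\begin{enumerate}
\item We prove all four assertions of \cite[Theorem~2]{fkvt}, with unchanged hypotheses and constants. Besides elementary calculus, we use only the implicit function theorem and the two textbook facts in Section~\ref{sec:prel}.
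\item For sufficiently large regularization, and with the other hypotheses retained, the same proof gives convergence to the unique global minimizer for an arbitrary target attack.
\end{enumerate}

\textit{Structure:} Section~\ref{sec:prel} fixes notation. Sections~\ref{sec:pr} and~\ref{sec:design} recall the problem and the algorithm. Section~\ref{sec:conv} states the results, Section~\ref{sec:disc} examines the hypotheses and compares the two proofs, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

\textit{Notation:} All matrices are real. We write $\ip{X}{Y}=\mathrm{tr}(X^\T Y)$, and $\norm{\cdot}$ is the associated Frobenius norm. Gradients and adjoints refer to this inner product. The symbols $\succ$, $\succeq$, $\lambda_{\min}$, and $\lambda_{\max}$ apply to symmetric matrices. A matrix is Hurwitz if its eigenvalues have negative real parts. Smooth means $C^\infty$.

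\begin{fact}[Lyapunov and Sylvester equations]\label{f:lyap}
If $M$ and $N$ are Hurwitz, then $M^\T X+XN+C=0$ has the unique solution $X=\int_0^\infty e^{M^\T t}Ce^{Nt}\,\mathrm dt$. In particular, when $M=N$, the solution inherits symmetry, positive semidefiniteness, and positive definiteness from $C$. Conversely, $M$ is Hurwitz if $M^\T S+SM\prec0$ for some $S\succ0$.
\end{fact}

\begin{fact}\label{f:lip}
A smooth map on an open subset of a Euclidean space is Lipschitz on each compact subset, convex or not.
\end{fact}

To see Fact~\ref{f:lip}, multiply the map by a smooth cutoff that equals one on the compact set and is compactly supported in the open set. Extended by zero, the product has a bounded derivative on the whole space.

\section{Problem Formulation}\label{sec:pr}

\subsection{The Attack Learned by the Adversary}

The plant is $\dot x=Ax+B_uu+B_aa$, where $x\in\mathbb R^n$ and $A$ is Hurwitz. The defender applies $u=\Lambda x$ with $\Lambda\in\mathbb R^{m_u\times n}$. The adversary learns the feedback $a\in\mathbb R^{m_a}$ that maximizes $\int_0^\infty(x^\T Qx-a^\T Ra)\,\mathrm dt$, where $Q,R\succ0$. To describe the outcome, define for symmetric $P$
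\begin{align*}
K(P)&=R^{-1}B_a^\T P,\\
M(\Lambda,P)&=A+B_u\Lambda+B_aK(P),\\
F(\Lambda,P)&=(A+B_u\Lambda)^\T P+P(A+B_u\Lambda)\\
&\quad+Q+PB_aR^{-1}B_a^\T P.
\end{align*}

\begin{definition}
A solution $P$ of the ARE $F(\Lambda,P)=0$ is \emph{stabilizing} if $P\succ0$ and $M(\Lambda,P)$ is Hurwitz. We let $\mathcal D$ be the set of gains $\Lambda$ for which such a solution exists.
\end{definition}

The stabilizing solution is unique. Indeed, the difference $X=P_1-P_2$ of two of them satisfies
\[
M(\Lambda,P_1)^\T X+XM(\Lambda,P_2)=F(\Lambda,P_1)-F(\Lambda,P_2)=0,
\]
so $X=0$ by Fact~\ref{f:lyap}. We call it $P_u(\Lambda)$. The learned attack gain is $K_u(\Lambda)=K(P_u(\Lambda))$.

The following standing assumption is part of the setting of \cite[Theorem~2]{fkvt}, whose hypotheses refer to $K^\star$.

\begin{assumption}\label{as:nom}
The nominal attack $K^\star=K_u(0)$ exists, that is, $0\in\mathcal D$.
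\end{assumption}

\subsection{The Defender's Objective}

Given a target gain $\bar K$ and a weight $\Gamma\succ0$, let
\[
J(\Lambda,P)=\norm{K(P)-\bar K}^2+\ip{\Lambda}{\Gamma\Lambda}.
\]

\begin{problem}\label{pr:main}
Minimize $\tJ(\Lambda)=J(\Lambda,P_u(\Lambda))$ over $\Lambda\in\mathcal D$.
\end{problem}

Throughout, we abbreviate
\[
\gamma=\lambda_{\min}(\Gamma),\qquad r=\norm{K^\star-\bar K}.
\]
Since $\tJ(0)=r^2$, the gains that cost no more than no deception form the set
\[
\mathcal S_0=\{\Lambda\in\mathcal D\mid\tJ(\Lambda)\le r^2\}.
\]

\section{Deception Design}\label{sec:design}

The stationarity equations of Problem~\ref{pr:main} are
\begin{subequations}\label{eq:stat}
\begin{align}
F(\Lambda,P)&=0,\label{eq:are}\\
M(\Lambda,P)\Pi+\Pi M(\Lambda,P)^\T+W(P)&=0,\label{eq:le}\\
\Lambda+\Gamma^{-1}B_u^\T P\Pi&=0,\label{eq:gain}
\end{align}
\end{subequations}
where
\[
W(P)=B_aR^{-1}(K(P)-\bar K)+(K(P)-\bar K)^\T R^{-1}B_a^\T.
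\]
Algorithm~\ref{al:sor} solves these equations one at a time and relaxes the last update.

\begin{algorithm}[t]
\caption{Block successive over-relaxation \cite{fkvt}}\label{al:sor}
\begin{algorithmic}[1]
\Require $\Lambda^0\in\mathcal S_0$, step $\omega>0$, tolerance $\delta>0$.
\For{$i=0,1,2,\dots$}
\State $P^{i+1}\gets$ stabilizing solution of \eqref{eq:are} at $\Lambda^i$.
\State $\Pi^{i+1}\gets$ solution of \eqref{eq:le} at $(\Lambda^i,P^{i+1})$.
\State $\Lambda^{\mathrm{GS}}\gets-\Gamma^{-1}B_u^\T P^{i+1}\Pi^{i+1}$.
\State $\Lambda^{i+1}\gets\Lambda^i+\omega(\Lambda^{\mathrm{GS}}-\Lambda^i)$.
\State Stop if $\norm{\Lambda^{i+1}-\Lambda^i}<\delta\omega$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

The analysis has one local ingredient and one global ingredient. The local one describes the cost near any feasible gain.

\begin{lemma}\label{le:smooth}
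The set $\mathcal D$ is open. For $\Lambda\in\mathcal D$ and $P=P_u(\Lambda)$, the LE \eqref{eq:le} has a unique solution $\Pi(\Lambda)$, which is symmetric. The maps $P_u$, $\Pi$, and $\tJ$ are smooth on $\mathcal D$, and
\begin{equation}\label{eq:grad}
\nabla\tJ(\Lambda)=2\big(\Gamma\Lambda+B_u^\T P_u(\Lambda)\Pi(\Lambda)\big).
\end{equation}
\end{lemma}

Consequently, as long as $\Lambda^i\in\mathcal D$, a step of Algorithm~\ref{al:sor} is well defined and reads
\begin{equation}\label{eq:step}
\Lambda^{i+1}=\Lambda^i-\tfrac{\omega}{2}\Gamma^{-1}\nabla\tJ(\Lambda^i).
\end{equation}
Also, since $\mathcal D$ is open, the gradient vanishes at every minimizer. This recovers the necessity of \eqref{eq:stat}, which is \cite[Theorem~1]{fkvt}.

The global ingredient is compactness. Let $S\succ0$ solve
\begin{equation}\label{eq:S}
(A+B_aK^\star)^\T S+S(A+B_aK^\star)=-2I.
\end{equation}
The closeness hypothesis of \cite[Theorem~2]{fkvt}, with its denominator cleared, is
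\begin{equation}\label{eq:close}
2r\Big(\norm{SB_a}+\frac{\norm{SB_u}}{\sqrt\gamma}\Big)\le\epsilon
\quad\text{for some }\epsilon\in(0,1).
\end{equation}

\begin{lemma}\label{le:compact}
Under Assumption~\ref{as:nom} and \eqref{eq:close}, $\mathcal S_0$ is compact.
\end{lemma}

By the two lemmas and Fact~\ref{f:lip}, $\nabla\tJ$ has a finite Lipschitz constant on $\mathcal S_0$. Thus the step-size condition in the main theorem can always be met.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:nom} and \eqref{eq:close} hold. Let $L$ be a Lipschitz constant of $\nabla\tJ$ on $\mathcal S_0$, and let
\begin{equation}\label{eq:omega}
0<\omega<\frac2L\,\frac{\lambda_{\min}(\Gamma^{-1})}{\lambda_{\max}^2(\Gamma^{-1})}.
\end{equation}
Run Algorithm~\ref{al:sor} from any $\Lambda^0\in\mathcal S_0$, ignoring the stopping test. Then:
\begin{enumerate}
\item At every step, $P^{i+1}$, $\Pi^{i+1}$, and $\Lambda^{\mathrm{GS}}$ exist and are unique.
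\item $\tJ(\Lambda^{i+1})\le\tJ(\Lambda^i)$ for all $i$.
\item $\nabla\tJ(\Lambda^i)\to0$, the left-hand sides of \eqref{eq:stat} at $(\Lambda^i,P^i,\Pi^i)$ tend to zero, and the stopping test is eventually met for every $\delta>0$.
\item There is $\gamma^\star>0$, depending only on $A,B_u,B_a,Q,R,\bar K$, with the following property. If $\Gamma\succ\gamma^\star I$, then Problem~\ref{pr:main} has a unique global minimizer $\Lambda^\star$, and $(\Lambda^i,P^i)\to(\Lambda^\star,P_u(\Lambda^\star))$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{On the Closeness Hypothesis}

Condition \eqref{eq:close} forces $2r\norm{SB_a}<1$ however large $\Gamma$ is. The authors of \cite{fkvt} expect large regularization alone to be enough for feasibility and stability. Our proof confirms this, and gives convergence as well.

\begin{corollary}\label{co:large}
Let Assumption~\ref{as:nom} hold, let $\bar K$ be arbitrary, and let $\Gamma\succ\gamma^\star I$ with $\gamma^\star$ as in \eqref{eq:gstar}. Then $L$ is finite, and all conclusions of Theorem~\ref{th:main} hold for $\Lambda^0\in\mathcal S_0$ and $\omega$ as in \eqref{eq:omega}, whether or not \eqref{eq:close} holds.
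\end{corollary}

Some hypothesis on $\bar K$ or $\Gamma$ is nevertheless needed.

\begin{example}
Take scalars $A=-5/4$, $B_u=B_a=Q=R=\Gamma=1$, and $\bar K=2$. The ARE reads $\Lambda=5/4-(P+1/P)/2$, and $P$ is stabilizing exactly when $0<P<1$. Hence $\mathcal D=(-\infty,1/4)$, $K^\star=1/2$, and $\Lambda$ increases with $P$. Moreover,
\[
\frac{\mathrm d\tJ}{\mathrm dP}=2(P-2)+\Lambda(P^{-2}-1)<0,
\]
because the first term is below $-2$ and the second is below $3/4$. So $\mathcal S_0=[0,1/4)$ is not compact, the cost stays bounded as $\Lambda\to1/4$, and there is no stationary point.
\end{example}

\subsection{On the Steps That Are No Longer Needed}

The proof in \cite{fkvt} is shortened in four places.
\begin{enumerate}
\item The gradient is computed there entry by entry, through integral representations. Here it is one adjoint identity.
\item The Lipschitz property is derived there from estimates on differences of AREs and of LEs, together with uniform bounds on $P_u$ and $\Pi$. Here it is a consequence of smoothness and compactness.
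\item Limits of stabilizing solutions are analyzed there twice, to close $\mathcal S_0$ and to keep the step feasible. Here the set \eqref{eq:lift} is closed by definition, and feasibility comes from the same minimization that gives descent.
\item Item 4 is obtained there by bounding the derivatives of $P_u$ and $\Pi$ uniformly in $\Gamma$ and showing that the Hessian is diagonally dominant. Here it follows from \eqref{eq:error}, which requires no convexity of $\mathcal S_0$.
\end{enumerate}

\section{Conclusion}\label{sec:conc}

We reduced the convergence theorem of \cite{fkvt} to two properties: the cost is smooth on an open set, and its sublevel set $\mathcal S_0$ is compact. When the nominal attack exists, compactness follows either from closeness of the target or from large regularization. Our results do not cover weak regularization with a distant target, which is a natural subject for further work.

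\appendix

We write $\tJ(\Lambda)=f(\Lambda)+\ip{\Lambda}{\Gamma\Lambda}$, where $f(\Lambda)=\norm{K_u(\Lambda)-\bar K}^2$. Neither $f$ nor $\mathcal D$ depends on $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{le:smooth}]
Fix $\Lambda\in\mathcal D$, and put $P=P_u(\Lambda)$ and $M=M(\Lambda,P)$. The derivative of the polynomial map $F$ with respect to $P$ is $\mathcal L(X)=M^\T X+XM$, which is invertible on symmetric matrices by Fact~\ref{f:lyap}. The implicit function theorem continues $P$ to a smooth solution of the ARE near $\Lambda$. Being positive definite and being Hurwitz are open conditions, so this solution remains stabilizing near $\Lambda$. Thus $\mathcal D$ is open, and $P_u$ and $\tJ$ are smooth.

The LE \eqref{eq:le} reads $\mathcal L^*(\Pi)=-W(P)$. By Fact~\ref{f:lyap}, it has a unique solution, which is symmetric. The solution is smooth because the coefficients of this linear system are.

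Let a dot denote the derivative in a direction $D$. Differentiating the ARE gives $-\mathcal L(\dot P)=PB_uD+D^\T B_u^\T P$. Therefore,
\begin{align*}
\dot f&=2\ip{K(P)-\bar K}{R^{-1}B_a^\T\dot P}=\ip{W(P)}{\dot P}\\
&=-\ip{\Pi}{\mathcal L(\dot P)}=2\ip{B_u^\T P\Pi}{D}.
\end{align*}
Adding the gradient $2\Gamma\Lambda$ of the regularizer gives \eqref{eq:grad}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:compact}]
Consider the closed set
\begin{equation}\label{eq:lift}
\mathcal C=\{(\Lambda,P)\mid P\succeq0,\ F(\Lambda,P)=0,\ J(\Lambda,P)\le r^2\}.
\end{equation}
It contains $(\Lambda,P_u(\Lambda))$ for every $\Lambda\in\mathcal S_0$. We show that it contains nothing else and is bounded. Then $\mathcal S_0$ is the projection of a compact set, as required.

Take $(\Lambda,P)\in\mathcal C$, and put $K=K(P)$ and $M=M(\Lambda,P)$. From $J\le r^2$ we get $\norm\Lambda\le r/\sqrt\gamma$ and $\norm{K-K^\star}\le2r$. By \eqref{eq:close}, the matrix $E=SB_u\Lambda+SB_a(K-K^\star)$ has norm at most $\epsilon$. So \eqref{eq:S} gives
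\begin{equation}\label{eq:margin}
M^\T S+SM=-2I+E+E^\T\preceq-2(1-\epsilon)I,
\end{equation}
and $M$ is Hurwitz. If $Pv=0$, then $0=v^\T F(\Lambda,P)v=v^\T Qv$, so $v=0$. Hence $P\succ0$, $P=P_u(\Lambda)$, and $\Lambda\in\mathcal S_0$.

It remains to bound $P$. The ARE says that $M^\T P+PM=K^\T RK-Q\succeq-Q$. With $\mu=\lambda_{\max}(Q)/(2-2\epsilon)$, this and \eqref{eq:margin} yield
\[
M^\T(\mu S-P)+(\mu S-P)M\preceq Q-\lambda_{\max}(Q)I\preceq0.
\]
By Fact~\ref{f:lyap}, $0\preceq P\preceq\mu S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition \eqref{eq:omega} gives $\omega L<2\gamma^2/\lambda_{\max}(\Gamma)\le2\gamma$, so $c=\gamma/\omega-L/2$ is positive.

\emph{Items 1 and 2.} Let $\Lambda\in\mathcal S_0$ and $D=-\frac\omega2\Gamma^{-1}\nabla\tJ(\Lambda)$. We claim that
\begin{equation}\label{eq:descent}
\Lambda+D\in\mathcal S_0,\qquad \tJ(\Lambda+D)+c\norm D^2\le\tJ(\Lambda).
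\end{equation}
We may assume $D\ne0$. Define
\begin{align*}
T&=\{t\in[0,1]\mid\Lambda+tD\in\mathcal S_0\},\\
\psi(t)&=\tJ(\Lambda+tD)+ct\norm D^2.
\end{align*}
The set $T$ is compact and contains $0$, and $\psi$ is smooth on a neighborhood of $T$. For $t\in T$, both $\Lambda$ and $\Lambda+tD$ lie in $\mathcal S_0$, so the Lipschitz bound applies to this pair. As $\nabla\tJ(\Lambda)=-\frac2\omega\Gamma D$, we obtain
\begin{align*}
\psi'(t)&\le\ip{\nabla\tJ(\Lambda)}{D}+(Lt+c)\norm D^2\\
&\le(-2\gamma/\omega+L+c)\norm D^2=-c\norm D^2<0.
\end{align*}
Let $\tau$ minimize $\psi$ on $T$. If $\tau<1$, then any $t$ slightly larger than $\tau$ satisfies $\Lambda+tD\in\mathcal D$ and
\[
\tJ(\Lambda+tD)\le\psi(t)<\psi(\tau)\le\psi(0)\le r^2.
\]
Such a $t$ belongs to $T$, contradicting the choice of $\tau$. Hence $\tau=1$, so $1\in T$ and $\psi(1)\le\psi(0)$. This is \eqref{eq:descent}. Items 1 and 2 follow by induction from \eqref{eq:step}, and all $\Lambda^i$ lie in $\mathcal S_0$.

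\emph{Item 3.} Put $D^i=\Lambda^{i+1}-\Lambda^i$. Summing \eqref{eq:descent} gives $c\sum_i\norm{D^i}^2\le r^2$, so $D^i\to0$. Thus the stopping test is eventually met, and $\nabla\tJ(\Lambda^i)=-\frac2\omega\Gamma D^i\to0$. At $(\Lambda^i,P^{i+1},\Pi^{i+1})$, the left-hand sides of \eqref{eq:stat} are $0$, $0$, and $-D^i/\omega$. Since $P_u$ and $\Pi$ are bounded on the compact set $\mathcal S_0$, replacing $\Lambda^i$ by $\Lambda^{i+1}$ changes them by $O(\norm{D^i})$.

\emph{Item 4.} Choose a ball $\mathcal B=\{\Lambda\mid\norm\Lambda\le\rho\}\subset\mathcal D$ with $\rho>0$, and a Lipschitz constant $\ell>0$ of $\nabla f$ on $\mathcal B$. These choices do not involve $\Gamma$. Set
\begin{equation}\label{eq:gstar}
\gamma^\star=\max\{\ell,\ r^2/\rho^2\}.
\end{equation}
If $\gamma>\gamma^\star$, then $\mathcal S_0\subset\mathcal B$, because $\gamma\norm\Lambda^2\le r^2$ on $\mathcal S_0$.

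Let $\Lambda^\star$ minimize $\tJ$ on the compact set $\mathcal S_0$. It also minimizes $\tJ$ on the open set $\mathcal D$, so $\nabla\tJ(\Lambda^\star)=0$. For every $\Lambda\in\mathcal S_0$, the triangle inequality now gives
\begin{align}
\norm{\nabla\tJ(\Lambda)}
&=\norm{2\Gamma(\Lambda-\Lambda^\star)+\nabla f(\Lambda)-\nabla f(\Lambda^\star)}\nonumber\\
&\ge(2\gamma-\ell)\norm{\Lambda-\Lambda^\star}\ge\gamma\norm{\Lambda-\Lambda^\star}.\label{eq:error}
\end{align}
Every global minimizer is a stationary point in $\mathcal S_0$, so it equals $\Lambda^\star$. Finally, item 3 and \eqref{eq:error} give $\Lambda^i\to\Lambda^\star$, and $P^i\to P_u(\Lambda^\star)$ by continuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:large}]
The choice of $\gamma^\star$ and the inclusion $\mathcal S_0\subset\mathcal B$ did not use \eqref{eq:close}. Hence $\mathcal S_0=\{\Lambda\in\mathcal B\mid\tJ(\Lambda)\le r^2\}$, which is compact because $\tJ$ is continuous on $\mathcal B$. Compactness is the only consequence of \eqref{eq:close} that was used, both for the finiteness of $L$ and in the proof of Theorem~\ref{th:main}.
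\end{proof}

\end{document}
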